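# A Subcubic Cutting Plane Method for Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a convex function of $n$ variables can be minimized to high accuracy with a nearly linear number of oracle calls and subcubic additional work. Let $f:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz, with a minimizer of norm at most $R$, and let $\kappa=nGR/\epsilon$. We find an $\epsilon$-approximate minimizer using $O(n\log^4\kappa)$ evaluations of $f$ and a subgradient, and $O(n^{2.67}\log^{O(1)}\kappa)$ arithmetic operations. This improves on the cubic bound of Lee, Sidford and Wong (2015), whose exponent later refinements left unchanged.

The main idea is to avoid computing the center of the cutting plane method. We instead generate an exactly Gaussian perturbation of it, which is much cheaper, and show that this suffices to make progress. As consequences we obtain the following running times, up to factors polylogarithmic in $nM$.

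- **Submodular function minimization:** $\tilde O(n^2\cdot\mathrm{EO}+n^{2.67})$ for integer values bounded by $M$, where EO is the evaluation time.
- **Weighted matroid intersection:** $\tilde O(n^2\mathcal T_{\rm ind}+n^{2.67})$ for computing the optimal weight, with integer weights bounded by $M$, where $\mathcal T_{\rm ind}$ is the time for an independence test.

## 1 Introduction

A cutting plane method has two costs: its oracle calls, and the work of deciding where to call the oracle next. For high-accuracy convex minimization, the first cost is settled at roughly $n$ calls. The second has stood at roughly $n^3$ since the work of Lee, Sidford and Wong [LSW15]. It is the bottleneck whenever an oracle call takes less than quadratic time.

A cubic bound looks natural. The method maintains a dense $n\times n$ matrix describing the region that may contain the solution. Each oracle answer is multiplied by this matrix to obtain the next query. There are $n$ such products, and each depends on the previous one.

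We show that for convex minimization most of these products are unnecessary. Our algorithm applies its matrix only $\tilde O(n^{2/3})$ times, each time to a batch of $\tilde O(n^{1/3})$ vectors. It still queries the oracle sequentially, and each query depends on all earlier answers.

### 1.1 Previous Work

Vaidya [Vai96] obtained $O(n\log\kappa)$ oracle calls with a matrix inversion per call. Lee, Sidford and Wong [LSW15] reduced the amortized work per call to $\tilde O(n^2)$ by estimating changes in leverage scores. Jiang, Lee, Song and Wong [JLSW20] removed the extra logarithmic factors, and conjectured that cubic time is necessary for the feasibility problem. A recent preprint [Pre26] gives a deterministic method with quadratic work per iteration. As noted in [MNS26], the known methods with optimal oracle complexity all take at least cubic time.

| Algorithm | Oracle calls | Additional time |
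|---|---|---|
| Ellipsoid method | $\tilde O(n^2)$ | $\tilde O(n^4)$ |
| Vaidya [Vai96] | $\tilde O(n)$ | $\tilde O(n^{\omega+1})$ |
| [LSW15], [JLSW20], [Pre26] | $\tilde O(n)$ | $\tilde O(n^3)$ |
| **This paper** | $\tilde O(n)$ | $\tilde O(n^{2.67})$ |

*Table 1: High-accuracy convex minimization. The earlier methods need only a separation oracle. Ours uses function values and subgradients.*

### 1.2 Challenges in Improving Previous Work

One could try to replace the matrix by a random sketch. A sketch of dimension $b\ll n$ can move the center correctly along a few directions. However, it also creates an error in the remaining directions, about $\sqrt{n/b}$ times longer than the intended move. The oracle may then return a hyperplane that cuts off only this error.

Smoothing the function and treating the error as noise has its own difficulties. The subgradients can be heavy-tailed in the current geometry. Moreover, the geometry both shrinks and expands as constraints are added and dropped, so noise that was harmless earlier may become harmful.

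### 1.3 Our Approach

We combine three ingredients.

**Making the error Gaussian.** Suppose we hold $b$ independent Gaussian vectors whose covariance describes the current region. We combine them using coefficients that depend only on their inner products with the recent cuts. This prescribes those inner products exactly. In every other direction the combination remains an exact Gaussian. It costs $O(nb)$ operations to form, and all but one of the $b$ vectors can be reused.

**Querying near an average.** We keep a point $x$ and a number $U$ such that $f\le U$ on most of a Gaussian cloud around $x$. We query the cloud obtained by moving $x$ an $\alpha$ fraction of the way toward the center. If the values are small, we move $x$ and decrease $U$. If a value is large, convexity and Gaussian concentration show that its subgradient gives a cut passing close to the center. This argument uses no bound on the variance of the subgradients.

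**Freezing the noise.** During an *epoch*, we remove the noise in every direction in which the geometry changes, and handle those directions exactly. After about $d$ such directions have accumulated, we restart $x$ and $U$ but keep all the cuts.

Suppose we apply the full matrix after every $k$ cuts and after every move of $x$. Up to logarithmic factors, this gives $n/k+n/(d\alpha)$ applications. The center moves a distance $O(\sqrt k)$ between them, so $b\approx\alpha^2nk$ suffices, and a query costs $n(b+d)$. We take $k=1/\alpha=n^{1/3}$ and $b\approx d=n^{2/3}$. The bound on the movement of the center comes from a simple least-squares potential, which we use in place of the volumetric barrier.

Several of these ideas have antecedents:

- Querying at a running average appears in [NS15, Cut19].
- Randomized smoothing is used to reduce the number of sequential rounds in [DBW12, BJLLS19].
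- Conditioning a Gaussian matrix on its previous uses is the technique of [Bol14].
- Dropping constraints is central to [Vai96, LSW15].
- Our counting of slowly changing coordinates is in the spirit of [CLS19], and our batching of online products follows [vdH02].

### 1.4 Paper Organization

Section 2 states the results and Section 3 gives preliminaries. Section 4 presents and analyzes the method. Section 5 implements its linear algebra. Section 6 gives applications, and Section 7 lists open problems.

## 2 Overview of Our Results

Fix a constant $\mu\ge2$ such that a matrix product of dimensions $n,n,\lceil n^{1/3}\rceil$, in any order, takes $O(n^\mu)$ operations. By [LU18] we may take $\mu=2.002$.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz, with a minimizer of Euclidean norm at most $R$. Suppose an oracle returns the value and a subgradient of $f$ at any point. Let $0<\epsilon\le GR/2$ and $\kappa=nGR/\epsilon$. There is a randomized algorithm that, with probability at least $1-1/\kappa$, finds $x$ with $f(x)\le\min f+\epsilon$ using*
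$$O(n\log^4\kappa)\ \text{oracle calls}\qquad\text{and}\qquad O\big(n^{\mu+2/3}\log^{O(1)}\kappa\big)\ \text{arithmetic operations}.$$

The exponent is less than $2.67$. It equals $8/3+o(1)$ if the dual exponent of matrix multiplication is at least $1/3$.

The theorem counts arithmetic operations, and we do not analyze bit complexity. It also does not cover feasibility with only a separation oracle, so it does not settle the conjecture of [JLSW20]. It shows that the corresponding cubic bound is false for convex minimization.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_P^2=z^TPz$. The notation $\tilde O$ hides factors of $\log^{O(1)}\kappa$. Real arithmetic, comparisons, square roots and standard Gaussian draws have unit cost.

A *standard Gaussian on $(\mathcal V,P)$* is a vector with independent $N(0,1)$ coordinates in a $P$-orthonormal basis of the subspace $\mathcal V$. We use the following classical facts; see [And55, Led01, DS01].

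**Fact 2.** *Let $\xi$ be a standard Gaussian in a Euclidean space of dimension at most $n$, and let $t\ge0$.*

1. *$\Pr[\|\xi\|>\sqrt n+t]\le e^{-t^2/2}$. If $\Pr[\xi\in A]\ge1/2$, then $\Pr[\operatorname{dist}(\xi,A)>t]\le e^{-t^2/2}$.*
2. *If $A$ is convex and $A=-A$, then for every subspace $\mathcal V$ the Gaussian measure of $A\cap\mathcal V$ within $\mathcal V$ is at least $\Pr[\xi\in A]$.*
3. *If $m\le b$, the singular values of an $m\times b$ standard Gaussian matrix lie in $\sqrt b\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$.*

### 3.2 The Level Problem

By scaling, assume $G=R=1$, and assume $n\ge2$. Let $x^*$ be a minimizer with $\|x^*\|\le1$. Given $\ell\in[f(0)-1,f(0)]$, the *level problem* asks us to do one of the following:

- find $X$ with $f(X)\le\ell+\epsilon$; or
- correctly declare that $\ell<f(x^*)+\epsilon$.

Bisection with $O(\log(1/\epsilon))$ level problems minimizes $f$ to error $3\epsilon$, so it suffices to solve this problem.

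Write $K=\{z:f(z)\le\ell\}$. Call $\ell$ *feasible* if $\ell\ge f(x^*)+\epsilon$. In that case $K$ contains the ball of radius $\epsilon$ around $x^*$.

We fix the parameters
$$\Lambda=\lceil C_0\log(n/\epsilon)\rceil,\quad k=\lceil n^{1/3}\rceil,\quad \alpha=\frac1k,\quad \eta=\frac1{200},\quad \rho=\frac{\eta k}{8\sqrt{n\Lambda}},\quad b=C_1k^2\Lambda,$$
where $C_0,C_1$ are sufficiently large integers. They satisfy
$$\rho\sqrt{2\Lambda}\le\eta,\qquad \alpha\rho\big(\sqrt n+\sqrt{2\Lambda}\big)\le\eta,\qquad 8k/b\le\rho^2. \tag{1}$$

"With high probability" (w.h.p.) means with probability $1-O(e^{-\Lambda})$, conditioned on the past. We take a union bound over $(n\Lambda)^{O(1)}$ such events.

## 4 Our Cutting Plane Method

### 4.1 Changing Constraints

Let $[r]=\min\{2,\max\{0,r\}\}$ and
$$\varphi(r)=\max_{0\le\lambda\le2}\,(2\lambda r-\lambda^2).$$
The maximum is attained at $\lambda=[r]$. Thus $\varphi$ is convex and nonnegative, $\varphi'(r)=2[r]$, and $\varphi(r)=r^2$ on $[0,2]$. Strong concavity in $\lambda$ gives
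$$\varphi(r')\ge\varphi(r)+2[r](r'-r)+([r']-[r])^2. \tag{2}$$

We maintain a list of *terms*. Term $j$ consists of an affine function $r_j(z)=\langle a_j,z\rangle+\beta_j$ and a shift $\sigma_j\in\{0,\pm\frac1{10}\}$. It is *valid* if $r_j\le1$ on $K$. Each term is in one of three states, which determines its contribution to a potential $\Phi$:

- An *active* term has $\sigma_j=0$ and contributes $\varphi(r_j(z))$.
- A *retired* term contributes $\varphi(r_j(z)+\sigma_j)$.
- A *frozen* term contributes $2\lambda_j(r_j(z)+\sigma_j)-\lambda_j^2$, for a fixed $\lambda_j\in[0,2]$.

Let $\Phi(z)$ be $\|z\|^2$ plus all the contributions. Its minimizer $c$ is the *center*. The *multiplier* of a term that is not frozen is $\lambda_j=[r_j(c)+\sigma_j]$. Define
$$P=I+\sum_{j\text{ active}}a_ja_j^T.$$

Stationarity says that $c+\sum_j\lambda_ja_j=0$. Together with (2), this gives
$$\Phi(z)-\Phi(c)\ge\|z-c\|^2+\sum_{j\text{ not frozen}}\big([r_j(z)+\sigma_j]-\lambda_j\big)^2, \tag{3}$$
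$$\Phi(c)=\min_z\Big\{\|z\|^2+\sum_j\big(2\lambda_j(r_j(z)+\sigma_j)-\lambda_j^2\big)\Big\}. \tag{4}$$

Call the list *balanced* if $|\lambda_j-1|\le0.51$ for every active term. Starting from the empty list, we allow three operations.

- **Insert.** If the list is balanced, add an active term with
$$\tfrac1{512}\le\|a\|_{P^{-1}}^2\le\tfrac1{256},\qquad 1-\tfrac1{256}\le r(c)\le1. \tag{5}$$
- **Retire.** If an active term has $|\lambda_j-1|\ge0.49$, retire it with $\sigma_j=\operatorname{sign}(\lambda_j-1)/10$.
- **Freeze.** Freeze a retired term, or an active term with $|\lambda_j-1|>1/4$, at its current multiplier. This changes neither $c$ nor $\Phi(c)$.

**Lemma 3 (Stability).**

1. *An insertion or retirement changes the multiplier of every other active term by at most $1/8$.*
2. *An insertion increases $\min\Phi$ by an amount in $[63/64,1]$, and the new term has multiplier at least $1/2$.*
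3. *If $t$ consecutive insertions and retirements move the center from $c$ to $c'$, then*
$$\|c'-c\|^2+\sum_{j\text{ active throughout}}(\lambda_j'-\lambda_j)^2\le2t.$$

*Proof.* Consider an insertion, and let $\Phi'$ be the new potential. Every active term has $\|a_j\|_{P^{-1}}\le1$. Since the list is balanced, all active terms are quadratic at $c+\Delta$ whenever $\|\Delta\|_P\le1/4$. For such $\Delta$, (5) gives
$$\Phi'(c+\Delta)\ge\Phi(c)+r(c)^2+\|\Delta\|_P^2-\tfrac18\|\Delta\|_P.$$
The right side exceeds $\Phi'(c)$ when $1/8<\|\Delta\|_P\le1/4$. By convexity, the center therefore moves by at most $1/8$ in the $P$-norm. The increase in $\min\Phi$ lies between $r(c)^2-1/256\ge63/64$ and $r(c)^2\le1$. The new multiplier is at least $r(c)-1/128$.

Next consider retiring term $j$. Let $\Delta$ be the change in the center and $\delta_i$ the change in $\lambda_i$. Stationarity gives $\|\Delta\|^2+\sum_i\delta_i\langle a_i,\Delta\rangle=0$. Since $[\cdot]$ is monotone and 1-Lipschitz, we have $\delta_i\langle a_i,\Delta\rangle\ge\delta_i^2$ for $i\ne j$, and $\delta_j(\langle a_j,\Delta\rangle+\sigma_j)\ge\delta_j^2$. Hence $\sum_i\delta_i^2\le\sigma_j\delta_j$, so $\|\delta\|\le1/10$.

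For part 3, let $\Phi$ and $\Phi'$ be the potentials before and after the $t$ operations. New terms are nonnegative, and a shift changes a term by at most $0.4$ at any point. Thus $\Phi(c')\le\Phi'(c')+0.4t$. Each operation increases the minimum by at most $1$, so $\Phi'(c')\le\Phi(c)+t$. Now apply (3) to $\Phi$ at $z=c'$. ∎

We next bound the number of insertions. The point is that most terms stay active forever.

**Lemma 4 (Progress).** *There is an $N=O(n\log(n/\epsilon))$ with the following property. If $\ell$ is feasible and all terms are valid, then fewer than $N$ insertions are possible, and every term has $\|a_j\|\le3N/\epsilon$.*

*Proof.* Define the *capacity* of a term to be $(1+\sigma_j)^2$ if it is not frozen, and $2\lambda_j(1+\sigma_j)-\lambda_j^2$ if it is frozen. Let $D$ be $1-\Phi(c)$ plus the total capacity. Validity gives $r_j(x^*)\le1-\epsilon\|a_j\|$. Evaluating (4) at $x^*$ therefore yields
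$$D\ge2\epsilon\sum_j\lambda_j\|a_j\|\ge0. \tag{6}$$

Initially $D=1$. The operations change it as follows.

- An insertion increases $D$ by at most $1/64$, by Lemma 3.
- A retirement increases the capacity by $2\sigma_j+\sigma_j^2$. By (4) and the definition of $\varphi$, it changes $\min\Phi$ by at least $2\sigma_j\lambda_j$. So $D$ decreases by at least $0.2\cdot0.49-0.01>1/16$.
- Freezing decreases $D$ by $(1+\sigma_j-\lambda_j)^2$. For an active term this exceeds $1/16$.

Thus, after $t$ insertions of which $q$ are no longer active,
$$0\le D\le2+t/64-q/16.$$
Here we have added $1$ to allow for the rounding in Remark 12. It follows that $q\le t/2$ once $t\ge128$. Applying (6) just after the $t$-th insertion, when the new multiplier is at least $1/2$, gives $\|a_t\|\le3t/\epsilon$.

Consider the terms still active after $t\ge128$ insertions, in order of insertion. When one of them was inserted, $P$ dominated $I$ plus the outer products of the earlier ones. By (5), adding its outer product to that sum multiplies the determinant by at least $1+1/512$. Hence
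$$(1+1/512)^{t/2}\le(1+9t^3/\epsilon^2)^n,$$
which implies $t=O(n\log(n/\epsilon))$. ∎

### 4.2 Centering

We divide the run into *epochs* and each epoch into *stages*. A stage performs at most $k$ insertions and retirements. It ends with a procedure **Close**, which computes the center and then freezes every term that may be frozen. So at the start of a stage we know the center $c_0$ and the matrix $P_0$, no term is retired, and every active term has $|\lambda_j-1|\le1/4$.

Terms present at the start of the stage are *old*, and the others are *new*. During the stage we mark some old active terms as *watched*. A term is *working* if it is new or watched. We retire only working terms, and we maintain that
$$|\lambda_j-1|\le2/3\quad\text{for every old, active, unwatched term.} \tag{7}$$

The vector of an old term is *known* if the term has been inserted, watched or frozen during the current epoch. We use the following notation.

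- $\mathcal V_0$ is the subspace orthogonal to all known vectors.
- $B$ is a $P_0$-orthonormal basis of the $P_0$-orthogonal complement of $\mathcal V_0$.
- $W$ is the matrix whose columns are the vectors of the new terms.
- $\mathcal V=\{y\in\mathcal V_0:W^Ty=0\}$.

Every term that has changed $P$ during the epoch has its vector orthogonal to $\mathcal V$. Therefore:

> **(★)** Within an epoch, $\mathcal V$ only shrinks, and the restriction of $P$ to $\mathcal V$ agrees with that of the matrix $P$ at the start of the epoch.

Let $\Phi^\circ$ be obtained from $\Phi$ by replacing $\varphi(r_j)$ with $r_j^2$ for each old, active, unwatched term. It is convex, and by (7) it is also minimized at $c$. For $z=c_0+Bv+y$ with $y\in\mathcal V_0$,
$$\Phi^\circ(z)=\text{const}+\|v\|^2+\|y\|_{P_0}^2-\sum_{j\text{ watched}}r_j(c_0+Bv)^2+\sum_{j\text{ working}}\varphi(r_j(z)+\sigma_j). \tag{8}$$
The quadratic part of this function has Hessian $2H$, where $H=P_0-\sum_{j\text{ watched}}a_ja_j^T\succeq I$.

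For $w\in W^T\mathcal V_0$, let $y(w)$ be the vector of least $P_0$-norm in $\mathcal V_0$ with $W^Ty=w$. We say that $(v,w)$ *represents* the point $c_0+Bv+y(w)$. By (8), the center is represented by some pair.

Computing $y(w)$ would take a dense matrix-vector product, so we never do it within a stage. Instead we use *blocks*. A block is an $n\times b$ matrix $Z$ whose columns are independent standard Gaussians on $(\mathcal V_0,P_0)$, independent of the past. Each call below takes a new block and forms $M=W^TZ$.

- **Estimate.** Return the pair $(v,w)$ minimizing (8), with $\|y(w)\|_{P_0}^2$ replaced by $b\min\{\|\theta\|^2:M\theta=w\}$.
- **Sample$(v,w)$.** As a function of $M$ and $w$ only, choose $\theta\in\mathbb R^b$ with $M\theta=w$ and $\|\theta\|=\rho$. Return $c_0+Bv+Z\theta$.

**Lemma 5 (Estimating the center).** *W.h.p., Estimate returns a pair representing a point $\tilde c$ such that $\|y(w)\|_{P_0}\le2\sqrt k$ and*
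$$\|\tilde c-c\|_H^2+\sum_{j\text{ working}}\big([r_j(\tilde c)+\sigma_j]-\lambda_j\big)^2\le\eta^2. \tag{9}$$
*If the list is balanced, then $\|\tilde c-c\|_P\le\eta$.*

*The same conclusions hold if an extra vector $g$ is appended to $W$. In that case we also obtain $\langle g,\tilde c\rangle$ exactly, and $\|g\|_{P^{-1}}^2$ within a factor $1\pm1/10$.*

*Proof.* Choose $P_0$-orthonormal coordinates $u$ on the space of vectors $y(w)$. Its dimension is at most $k+1$. In these coordinates, the constraint $M\theta=w$ reads $\Xi\theta=u$ for a standard Gaussian matrix $\Xi$. Estimate thus replaces $\|u\|^2$ by
$$b\,u^T(\Xi\Xi^T)^{-1}u=u^T(I+E)u.$$
By Fact 2(3) and the choice of $b$, w.h.p. $\|E\|\le\eta/(8\sqrt k)$.

Let $u$ and $\tilde u$ be the coordinates of $c$ and $\tilde c$. Lemma 3(3) and (7) give
$$\|u\|^2\le\|c-c_0\|_H^2\le2k.$$
Let $e^2$ denote the left side of (9). As a function of $(v,u)$, $\Phi^\circ$ has gradient $0$ at $c$ and $(0,-2E\tilde u)$ at $\tilde c$. The inner product of the difference of these gradients with the difference of the points is at least $2e^2$, as in the proof of Lemma 3. Since $\|\tilde u-u\|\le e$, we obtain
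$$e^2\le\|E\|\,\|\tilde u\|\,\|\tilde u-u\|\le\|E\|(\|u\|+e)e.$$
Thus $e\le2\|E\|\|u\|\le\eta/2$, and $\|\tilde u\|\le2\sqrt k$.

If the list is balanced, (9) shows that no active working term is clipped at $\tilde c$. Since $P=H+\sum_{j\text{ active, working}}a_ja_j^T$, it follows that $\|\tilde c-c\|_P\le e$.

Appending $g$ to $W$ changes nothing in this argument, and $\langle g,\tilde c\rangle$ can then be read from $(v,w)$. Finally,
$$\|g\|_{P^{-1}}^2=\max_\Delta\big(2\langle g,\Delta\rangle-\|\Delta\|_P^2\big),$$
and the maximum is attained at some $\Delta=Bv+y(w)$. There $\|\Delta\|_P^2$ is $\|u\|^2$ plus an explicit positive semidefinite form in $(v,w)$. Replacing $\|u\|^2$ by $u^T(I+E)u$ changes the maximum by a factor $1\pm2\|E\|$. ∎

**Lemma 6 (Exact sampling).** *Suppose $(v,w)$ represents $\tilde c$ and $\|y(w)\|_{P_0}\le2\sqrt k$. W.h.p. Sample finds a suitable $\theta$. Conditioned on the past and on $M$, its output is then $\tilde c+\rho\xi$, where $\xi$ is a standard Gaussian on $(\mathcal V,P)$.*

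*Proof.* As in the previous proof, w.h.p. the shortest solution of $M\theta=w$ has squared norm at most $8k/b$, which is at most $\rho^2$ by (1). Since $b>k+1$, we can add a vector in $\ker M$ to make the norm exactly $\rho$.

Write $Z=Z_\parallel+Z_\perp$, where $Z_\perp$ is the $P_0$-orthogonal projection of $Z$ onto $\mathcal V$. The two parts are independent, and $M=W^TZ_\parallel$. The vector $Z_\parallel\theta$ is $P_0$-orthogonal to $\mathcal V$ and satisfies $W^TZ_\parallel\theta=w$, so it equals $y(w)$. Since $\theta$ is independent of $Z_\perp$, the vector $Z_\perp\theta$ is $\rho$ times a standard Gaussian on $(\mathcal V,P_0)$. By (★), $P$ and $P_0$ agree on $\mathcal V$. ∎

### 4.3 Cuts from Noisy Queries

Besides the terms, we maintain a point $x$ and a number $U$. Call $(x,U)$ *safe* if
$$\Pr[f(x+\alpha\rho\xi')\le U]\ge0.9,$$
where $\xi'$ is a standard Gaussian on the pair $(\mathcal V,P)$ from the present time or from some earlier time in the epoch.

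The next lemma lets us use samples in place of the center.

**Lemma 7 (A large value gives a central cut).** *Suppose $(x,U)$ is safe and $\|\tilde c-c\|_P\le\eta$. Let $\xi$ be a standard Gaussian on $(\mathcal V,P)$, and put*
$$X=(1-\alpha)x+\alpha(\tilde c+\rho\xi),\qquad U'=(1-\alpha)U+\alpha\ell.$$
*W.h.p. the following holds. If $f(X)>U'$, then every subgradient $g$ of $f$ at $X$ satisfies*
$$\langle g,z-c\rangle\le3\eta\|g\|_{P^{-1}}\qquad\text{for all }z\in K.$$

*Proof.* The set
$$A=\{y:\ f(x+\alpha\rho y)\le U\ \text{ and }\ f(x-\alpha\rho y)\le U\}$$
is convex and symmetric. By safety, it has measure at least $0.8$ under the earlier Gaussian. By (★) and Fact 2(2), $A\cap\mathcal V$ has measure at least $0.8$ under the present one. Fact 2(1) then shows that w.h.p. there is $y\in A\cap\mathcal V$ with $\|\xi-y\|_P\le\sqrt{2\Lambda}$, and that $\|\xi\|_P\le\sqrt n+\sqrt{2\Lambda}$.

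Define
$$Y=x+\alpha\rho y,\qquad z'=\tilde c+\alpha\rho\xi+(1-\alpha)\rho(\xi-y).$$
Then $f(Y)\le U$ and $X=(1-\alpha)Y+\alpha z'$. By (1), $\|z'-c\|_P\le3\eta$. The subgradient inequality at $Y$ gives
$$\alpha\langle g,z'-X\rangle=(1-\alpha)\langle g,X-Y\rangle\ge(1-\alpha)(f(X)-U).$$
If $f(X)>U'$, it follows that
$$f(X)+\langle g,z'-X\rangle\ge\frac{f(X)-(1-\alpha)U}{\alpha}>\ell.$$
On the other hand, $f(X)+\langle g,z-X\rangle\le\ell$ for every $z\in K$. Thus $\langle g,z-z'\rangle<0$, which proves the claim. ∎

### 4.4 The Algorithm

**Algorithm 1 (Level problem).** Begin with no terms, and repeat the following epoch.

> **Start of an epoch.** Keep all terms, but declare no vector known. Set $x=0$ and $U=f(0)+1$. Run stages until, at the end of a stage, at least $k^2$ vectors are known.
>
> **A stage.** Repeat steps 1–3 until $k$ insertions and retirements have been made or a move is accepted. Then call Close.
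>
> 1. Call Estimate, obtaining $(v,w)$, which represents $\tilde c$. Draw $z=\mathrm{Sample}(v,w)$, and put $\hat\lambda_j=[r_j(z)]$ for every active $j$.
> 2. If some active term has $|\hat\lambda_j-1|\ge1/2$, watch every old active term with this property, retire one active term with this property, and skip step 3.
> 3. Put $U'=(1-\alpha)U+\alpha\ell$. Up to $10\Lambda$ times, draw $z=\mathrm{Sample}(v,w)$ and query the oracle at $X=(1-\alpha)x+\alpha z$.
>    - If $f(X)\le\ell+\epsilon$, output $X$.
>    - Otherwise, if $f(X)>U'$, stop sampling and *insert the cut* given by the returned subgradient $g$.
>    - If all $10\Lambda$ values are at most $U'$, *accept the move*: set $U\leftarrow U'$ and $x\leftarrow(1-\alpha)x+\alpha\tilde c$. The point $\tilde c$ is computed during Close.
>
> **Inserting a cut.** Append $g$ to $W$ and call Estimate again, obtaining a pair that represents a point $\tilde c'$. Let $a$ be the positive multiple of $g$ whose estimated value of $\|a\|_{P^{-1}}^2$ is $3/1024$. Insert the term
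> $$r(z)=1+\langle a,z-\tilde c'\rangle-\eta/4.$$
> If $g=0$, or $\|a\|>3N/\epsilon$, or this would be the $N$-th insertion, stop instead and declare $\ell<f(x^*)+\epsilon$.

We first check that the algorithm meets the hypotheses of the preceding lemmas.

**Lemma 8 (Invariants).** *Except with probability $(n\Lambda)^{O(1)}e^{-\Lambda}$, all operations are allowed, all terms are valid, (7) holds, and $(x,U)$ is always safe.*

*Proof.* We argue by induction over the steps.

For an active term, $a_ja_j^T\preceq P$. So by Lemma 6 and (1), the noise in step 1 changes $r_j$ by at most $\eta$ w.h.p. Together with (9), this gives $|\hat\lambda_j-\lambda_j|\le2\eta=0.01$. Hence the retirement in step 2 is allowed, and the list is balanced whenever step 3 is reached. A term left unwatched has $|\lambda_j-1|\le0.51$. Lemma 3(1) therefore gives (7) after the next operation.

Consider an insertion. Lemma 5 gives the first condition in (5), and also $|\langle a,c-\tilde c'\rangle|\le\eta/16$. The second condition follows. By Lemma 7, every $z\in K$ satisfies
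$$\langle a,z-\tilde c'\rangle\le4\eta\|a\|_{P^{-1}}\le\eta/4.$$
Thus the new term is valid.

At the start of an epoch, $(0,f(0)+1)$ is safe by (1), because $P\succeq I$ and $f$ is 1-Lipschitz. In step 3, the queries are independent samples from the Gaussian that defines safety for the proposed pair. If that pair is not safe, it is accepted with probability at most $0.9^{10\Lambda}\le e^{-\Lambda}$. Otherwise it remains safe until the epoch ends. ∎

### 4.5 Guarantees of the Algorithm

**Lemma 9 (Counting).** *A stage with $t$ insertions and retirements watches $O(t\log^3 n)$ terms. The algorithm has $\tilde O(n^{1/3})$ epochs and $\tilde O(n^{2/3})$ stages, and it makes $O(n\Lambda^3)$ oracle calls.*

*Proof.* When a term is first watched, it has been active throughout the stage, and its multiplier has moved by at least $0.49-0.25=0.24$. Split the elapsed operations into at most $1+\log_2k$ dyadic intervals. On one of them, the multiplier moves by $\Omega(1/\log n)$. By Lemma 3(3), an interval of length $h$ has $O(h\log^2n)$ such terms. The dyadic intervals inside the stage have total length $O(t\log n)$. This proves the first claim.

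There are fewer than $N$ insertions, and each term is retired at most once and frozen at most once. Hence vectors become known $O(N\log^3n)$ times in total. The number of epochs is therefore $O(1+N\log^3n/k^2)$.

At the start of an epoch, $U-\ell\le2$. Each accepted move multiplies $U-\ell$ by $1-1/k$. No move is accepted once $U'\le\ell+\epsilon$, since the algorithm would output $X$ instead. Thus an epoch accepts $O(k\Lambda)$ moves. At most $2N/k$ stages end without an accepted move. This gives $\tilde O(n^{2/3})$ stages.

Step 3 is executed at most $N+O\big(k\Lambda(1+N\log^3n/k^2)\big)=O(n\Lambda^2)$ times, and each execution makes $O(\Lambda)$ oracle calls. ∎

We can now prove the main result, using the implementation in Section 5.

*Proof of Theorem 1.* Any output of Algorithm 1 has value at most $\ell+\epsilon$. We always have $U'\ge\ell$, so stopping with $g=0$ implies $f(x^*)>\ell$. By Lemmas 4 and 8, the other two stopping conditions cannot occur when $\ell$ is feasible. Hence the algorithm solves the level problem.

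It has $\tilde O(n^{2/3})$ stages by Lemma 9. Each stage uses $O(k\Lambda)$ blocks, so $\tilde O(n)$ blocks are used in total. Lemmas 10 and 11 below bound the work by
$$\tilde O\big(n\cdot n^{5/3}+n^{2/3}\cdot n^\mu\big)=\tilde O(n^{\mu+2/3}).$$
Bisection, with $\epsilon/3$ in place of $\epsilon$, adds a factor $O(\Lambda)$ to both the work and the oracle calls. A union bound gives the stated success probability when $C_0$ is large enough. ∎

## 5 Technical Tools

We now supply the blocks and implement Estimate, Sample and Close.

Let $C$ be the covariance of a standard Gaussian on $(\mathcal V_0,P_0)$. Then $P_0^{-1}=BB^T+C$ and $CP_0C=C$. Let $A$ be the matrix whose rows are the $n$ coordinate vectors followed by the vectors of all old terms. It has $\tilde O(n)$ rows.

At the start of a stage we store
$$ACA^T,\qquad AB,\qquad Ac_0,\qquad AZ^{(1)},\dots,AZ^{(L)},$$
where $Z^{(1)},\dots,Z^{(L)}$ are blocks and $L=O(k\Lambda)$. Since $Lb=\tilde O(n)$, all stored matrices have $\tilde O(n)$ rows and columns. Their first $n$ rows give the corresponding quantities without the factor $A$. Initially $C=I$ and $B$ is empty.

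To make the columns of a matrix $J$ known, put
$$S=J^TCJ,\qquad \Pi=I-CJS^+J^T. \tag{10}$$
On $\mathcal V_0$, the map $\Pi$ is the $P_0$-orthogonal projection onto the new subspace $\mathcal V_0$. We replace $C$ by $\Pi C$ and each block $Z$ by $\Pi Z$. We append the columns of $CJF$ to $B$, where $F$ has $\operatorname{rank}S$ columns and $F^TSF=I$.

### 5.1 Work Within a Stage

**Lemma 10.** *Apart from Close, a stage takes $\tilde O(n^\mu)$ operations, plus $\tilde O(n^{5/3})$ operations for each block used.*

*Proof.* We first compute $W^TZ$ for each stored block $Z$ by the time it is needed. At most one new vector arrives after each use of a block.

Just before use $i+1$, let $h$ be the largest power of two dividing $i$. Multiply the vectors that arrived after uses $i-h+1,\dots,i$ by blocks $i+1,\dots,i+h$. A vector arriving after use $p$ meets block $q>p$ exactly once. This happens at the index $i\in[p,q-1]$ divisible by the largest power of two.

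Such a product has dimensions $h,n,hb$. For $h\le k$, tile it into products of dimensions $h,h^3,h^3$. The cost is
$$O\big(nhb\cdot h^{3(\mu-2)}\big)=O(hb\,n^{\mu-1}).$$
Larger values of $h$ add only a polylogarithmic factor. Each $h$ occurs at most $L/h$ times, so the total is $\tilde O(Lb\,n^{\mu-1})=\tilde O(n^\mu)$.

We apply (10) to the watched vectors implicitly. By Lemma 9, the matrix $J$ of these vectors has $\tilde O(k)$ columns. The matrices $ACJ$, $S$ and $J^TZ$ are submatrices of stored data. Each entry of $W^TCJ$ is computed once, in $O(n)$ operations. Thus
$$M=W^TZ-(W^TCJ)S^+(J^TZ)$$
takes $\tilde O(k^2b)$ further operations.

The basis $B$ has $\tilde O(k^2)$ columns. Computing $B^Tg$ for a new vector, or computing $A(c_0+Bv+\Pi Z\theta)$ for a sample, takes $\tilde O(n(k^2+b))=\tilde O(n^{5/3})$ operations. The latter vector contains the sample itself and its inner products with the vectors of all old terms.

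The objective in Estimate depends on $v$ only through $\|v\|^2$ and $\tilde O(k)$ linear forms. We may restrict $v$ to their span, and restrict $\theta$ to the row space of $M$. Orthonormal bases for these spaces take $\tilde O(k^4)$ operations. What remains is a convex quadratic program of size $\tilde O(k)$. A standard interior point method [NN94] solves it in $\tilde O(k^{3.5})$ operations; see Remark 12. The norm estimate in Lemma 5 and the choice of $\theta$ are linear algebra on the same data. ∎

### 5.2 Closing a Stage and Reusing the Blocks

**Lemma 11.** *All calls to Close, and all epoch restarts, take $\tilde O(n^{\mu+2/3})$ operations in total. They can be implemented so that every stage begins with $L$ independent blocks that are independent of the past.*

*Proof.* Here "the past" consists of the quantities that have influenced a decision or a query. Products computed in advance for an unused block are not part of it.

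*Closing.* Append the new vectors to $A$ and extend the stored matrices. Apply (10) explicitly to the watched vectors. If a move was accepted, compute
$$\tilde c=c_0+Bv+CW(W^TCW)^+w$$
and update $x$. Next apply (10) to the new vectors. These steps use $\tilde O(1)$ products of dimensions $n,n,k$.

All working vectors are now known, so (8) is minimized at $y=0$. We obtain $c$ from a quadratic program of size $\tilde O(k)$, and all the multipliers from a matrix-vector product. Freeze the required terms, and apply (10) to their vectors in batches of $k$.

The matrix $P$ now differs from $P_0$ only by outer products of known vectors. Such changes affect neither $C$ nor the span of $B$. We apply them in batches of $k$, additions first. Each batch changes the Gram matrix of $B$ by rank at most $k$, so an update of rank at most $k$ makes $B$ orthonormal again. If $q$ terms are frozen, the whole cost is $\tilde O(n^\mu(1+q/k))$.

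*Reusing blocks.* Consider a block used when the current subspace was $\mathcal V$, and let $Z_\perp$ be its projection onto $\mathcal V$. Estimate does not depend on $Z_\perp$. Sample depends on it only through $Z_\perp\theta$, where $\theta$ is independent of $Z_\perp$.

Multiply the block on the right by an orthogonal reflection that makes its first column proportional to $Z\theta$, and discard that column. This takes $\tilde O(nb)$ operations. By rotation invariance, the remaining columns of $Z_\perp$ are independent standard Gaussians, independent of everything observed through the end of the stage. Close projects them onto a subspace of $\mathcal V$, which also removes all the observed components. They are therefore independent standard Gaussians on the new subspace. The same holds for all columns of the other blocks.

At most $L$ columns have been discarded. Replace each by
$$C\Big(\xi_0+\sum_{j\text{ active}}\xi_ja_j\Big),$$
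where $\xi_0$ is a standard Gaussian vector and the $\xi_j$ are independent standard Gaussians. This vector has covariance $CPC=C$. The images under $A$ of all the replacements come from one multiplication by $ACA^T$, at cost $\tilde O(n^\mu)$.

*Restarting an epoch.* Replace $C$ by $C+BB^T=P^{-1}$. Add $B\xi$ to each stored Gaussian column, using an independent standard Gaussian $\xi$ each time. Then empty $B$. If $d$ vectors were known, this costs $\tilde O(n^\mu(1+d/k))$.

By Lemma 9 and its proof, the values of $q$ and $d$ sum to $\tilde O(n)$, and there are $\tilde O(n^{2/3})$ stages. The bound follows. ∎

**Remark 12 (Accuracy of the quadratic programs).** The stopping rules ensure $I\preceq H$ and $P\preceq\operatorname{poly}(n/\epsilon)I$, and Lemma 3 bounds the centers polynomially. We solve each quadratic program to additive error $(\epsilon/n)^{C_2}$, for a large constant $C_2$. Strong convexity then gives the point and its multipliers to any required inverse polynomial accuracy. In Estimate, this error is absorbed by the gap between $\eta/2$ and $\eta$ in the proof of Lemma 5.

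In Close, we freeze terms at their approximate multipliers. This changes $\min\Phi$ and its minimizer by inverse polynomial amounts. The resulting potential is quadratic near its minimizer, so one Newton step with $P^{-1}=BB^T+C$ finds that minimizer exactly. We then freeze, at their exact multipliers, any remaining active terms with $|\lambda_j-1|>1/4$. The total effect on $D$ is less than $1$, as allowed in Lemma 4.

## 6 Applications

In this section $\tilde O$ hides factors polylogarithmic in $nM$, and the algorithms succeed with probability at least $1-1/n$.

### 6.1 Submodular Function Minimization

Lee, Sidford and Wong [LSW15] obtained running time $\tilde O(n^2\cdot\mathrm{EO}+n^3)$. Ene and Nguyen [EN26] recently matched this bound with a strongly polynomial algorithm. We improve the cubic term in the weakly polynomial setting.

**Corollary 13.** *A submodular function $h:2^{[n]}\to\mathbb Z$ with $|h|\le M$ can be minimized in time $\tilde O(n^2\cdot\mathrm{EO}+n^{2.67})$.*

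*Proof.* Subtract $h(\emptyset)$ from $h$. The Lovász extension $\hat h$ is convex on $\mathbb R^n$, and its minimum over $[0,1]^n$ is $\min h$. Sorting the coordinates and making $n$ evaluations gives its value and a subgradient [Sch03]. The entries of this subgradient are marginal values of $h$, so $\hat h$ is $2M\sqrt n$-Lipschitz.

Apply Theorem 1 with $R=\sqrt n$ and $\epsilon=1/2$ to
$$f(x)=\hat h(x)+2M\sqrt n\,\operatorname{dist}(x,[0,1]^n).$$
Projecting onto the cube does not increase $f$. On the cube, $\hat h(x)$ is an average of $h$ over the level sets of $x$. By integrality, the best level set of the projected output is a minimizer. ∎

### 6.2 Matroid Intersection

**Corollary 14.** *Given two matroids on $n$ elements and integer weights $0\le w_e\le M$, the maximum weight of a common independent set can be computed in time $\tilde O(n^2\mathcal T_{\rm ind}+n^{2.67})$.*

*Proof.* Let $h_i(p)$ be the maximum $p$-weight of an independent set in matroid $i$. By the weight splitting theorem [Sch03], the optimum is the minimum of
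$$f(p)=h_1(w-p)+h_2(p).$$
This function is convex and $2\sqrt n$-Lipschitz. Clipping each $p_e$ to $[0,w_e]$ does not increase it, so it has a minimizer of norm at most $M\sqrt n$. Two runs of the greedy algorithm give its value and a subgradient. Apply Theorem 1 with $\epsilon=1/3$, and round the value to the nearest integer. ∎

## 7 Discussion and Open Problems

Earlier methods compute a center and then query it. Ours queries a Gaussian cloud that moves toward the center. Convexity of the function makes this possible, since two points of low value give a whole segment of low value. A separation oracle offers no analogue of Lemma 7.

We do not know whether $8/3$ is the right exponent. Our restarts are needed because dropping constraints enlarges the region in directions where we have no safe noise. If they could be avoided, the choice $k=1/\alpha=\sqrt n$ suggests an exponent near $5/2$. It remains open whether convex minimization with $\tilde O(n)$ oracle calls can be done in matrix multiplication time. It is also open whether subcubic time is possible deterministically.
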